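# Anytime Model Selection in Linear Bandits: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing among $M$ reward models while playing a linear bandit requires evaluating agents that are rarely queried. The ALExp algorithm of Kassraie, Emmenegger, Krause and Pacchiano (2023) does this with exponential weights and a group Lasso, and its anytime regret guarantee rests on a long time-uniform analysis. We give a short proof based on two observations. The weights already include the score of the policy about to be played, so there is no variance term to control. Moreover, one elementary inequality for penalized least squares handles both the Lasso and the oracle agent, without restricted eigenvalues. We also show that the printed bound fails if its constants must be uniform over both instances and horizons. We prove it as printed at large horizons, and at all horizons after restoring a factor that was lost in its derivation.

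## 1 Introduction

A bandit learner often has many candidate feature maps and does not know which one describes the reward. It can assign an agent to each map and let a meta algorithm decide whom to follow. Kassraie et al. (2023), cited below as [KEKP], propose such a meta algorithm, ALExp. Their main theorem bounds its regret by order $n^{3/4}$ at all horizons $n$ simultaneously, with only logarithmic explicit dependence on the number $M$ of models. The proof passes through close to twenty auxiliary results. How much of this machinery does the theorem need?

We show that five short lemmas and two standard tail bounds suffice. The algorithm and its assumptions are unchanged, and no result of [KEKP] is used. Table 1 compares the two arguments.

The statement requires some care. Its informal and formal versions in [KEKP] prescribe different Lasso penalties, and for neither does the printed bound hold at all horizons with instance-free constants (Proposition 2). Theorem 1 covers both penalties. It gives the bound at all horizons once a missing factor $C_{\min}^{-1}$ is restored. For the penalty of the informal version, it also gives the printed bound itself at all large horizons.

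*Table 1: Ingredients of the two proofs.*

| | [KEKP] | This paper |
|---|---|---|
| Exponential weights | second-order bound, variance bound, step-size condition | be-the-leader |
| Lasso | noise domination, cone condition, restricted eigenvalues | first-order optimality |
| Oracle agent | separate confidence sequence | same lemma as the Lasso |
| Exploration | entrywise deviations, random sample count | one matrix Chernoff bound |
| Uniformity in time | stitched sub-Gamma boundaries | union bound |

## 2 Related Work

Model selection over black-box bandit algorithms was studied by Agarwal et al. (2017), whose guarantees are polynomial in $M$. Moradipari et al. (2022) consider selection among linear feature maps. Hao et al. (2020) analyze the Lasso in sparse linear bandits through the design constant $C_{\min}$ used below. The closest work is [KEKP], which combines the group Lasso analysis of Lounici et al. (2011) with the boundaries of Howard et al. (2021). We know of no other analysis of ALExp. The idea of comparing with the oracle agent's suggestions, whether or not they are played, is theirs.

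Our tools are classical. The be-the-leader argument appears in Kalai and Vempala (2005) and Cesa-Bianchi and Lugosi (2006, Chapter 3). The Gaussian mixture bound is due to de la Peña et al. (2004) and Abbasi-Yadkori et al. (2011). Matching its regularizer to a lower bound on the Gram matrix is a device from system identification (e.g., Sarkar and Rakhlin, 2019). Treating all convex penalties through their optimality condition is also standard (e.g., Bellec and Tsybakov, 2017). Our contributions are the reduction of the ALExp guarantee to these tools and the two counterexamples.

## 3 Problem Setting

At step $t$ the learner picks $x_t$ in a compact set $\mathcal X$ and receives $y_t=r(x_t)+\varepsilon_t$. The noise $\varepsilon_t$ is independent of $x_t$ and of the past, and $\mathbb E e^{u\varepsilon_t}\le e^{\sigma^2u^2/2}$ for all $u\in\mathbb R$.

There are $M$ feature maps $\phi_j:\mathcal X\to\mathbb R^d$, whose concatenation $\phi$ satisfies $\|\phi(x)\|\le1$. The reward is $r=\theta^\top\phi$, where $\|\theta\|\le B$ and $\theta\in\mathbb R^{Md}$ vanishes outside one unknown block $j^\star$. For a maximizer $x^\star$ of $r$, the regret is
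$$R(n)=\sum_{t=1}^n\big(r(x^\star)-r(x_t)\big).$$
After step $t$, each agent $j$ sees the whole history and announces a distribution $p_{t+1,j}$ on $\mathcal X$. Agent $j^\star$ is called the oracle.

Let $\Phi_t$ and $\Phi_{t,\star}$ have rows $\phi(x_s)^\top$ and $\phi_{j^\star}(x_s)^\top$ for $s\le t$. Their Gram matrices are $V_t=\Phi_t^\top\Phi_t$ and $V_{t,\star}=\Phi_{t,\star}^\top\Phi_{t,\star}$. The vectors $\boldsymbol y_t$ and $\boldsymbol\varepsilon_t$ collect the first $t$ rewards and noise terms. We write $\|v\|_A^2=v^\top Av$.

## 4 Method

We recall ALExp. It takes an exploratory distribution $\pi$ and deterministic sequences $\gamma_t,\eta_t,\lambda_t$, and starts from uniform weights $q_1$. At step $t$ it draws $\alpha_t\sim\mathrm{Bernoulli}(\gamma_t)$. It samples $x_t$ from $\pi$ if $\alpha_t=1$, and from $\sum_jq_{t,j}p_{t,j}$ otherwise. It then computes
$$\hat\theta_t\in\arg\min_{b\in\mathbb R^{Md}}\ \tfrac12\|\boldsymbol y_t-\Phi_tb\|^2+t\lambda_t\sum_{j=1}^M\|b_j\|,\tag{1}$$
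$$\hat r_{t,j}=\mathbb E_{x\sim p_{t+1,j}}\hat\theta_t^\top\phi(x),\qquad q_{t+1,j}\propto\exp\Big(\eta_t\sum_{s=1}^t\hat r_{s,j}\Big).\tag{2}$$
The indices in (2) matter. The score $\hat r_{t,j}$ evaluates the policy for step $t+1$, and it already enters the weights used at that step.

## 5 Main Results

**Base Agents.** All agents except the oracle are arbitrary. The oracle computes the ridge estimate
$$\hat\beta_t=\arg\min_{b\in\mathbb R^d}\ \tfrac12\|\boldsymbol y_t-\Phi_{t,\star}b\|^2+\tfrac{\tilde\lambda}2\|b\|^2$$
for a fixed $\tilde\lambda>0$, and proposes a maximizer of $\hat\beta_t^\top\phi_{j^\star}(x)+\omega_t(x)$. The bonus $\omega_t$ may be constant in $x$, which covers Greedy and the UCB index of [KEKP, Proposition 21]. It may also be the usual elliptical bonus
$$\omega_t(x)=\Big(\sigma\sqrt{d\log\big(1+\tfrac t{\tilde\lambda d}\big)+2\log\tfrac1\delta}+\tilde\lambda^{1/2}B\Big)\|\phi_{j^\star}(x)\|_{(V_{t,\star}+\tilde\lambda I)^{-1}}.$$

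**Exploratory policy.** The distribution $\pi$ maximizes $\lambda_{\min}(\mathbb E_\pi\phi\phi^\top)$, and we abbreviate the maximum $C_{\min}$ to $c$. We assume $c>0$, since the bounds are otherwise infinite. Taking traces gives $c\le1/(Md)$.

Fix $\delta\in(0,1]$, and put $\ell=\log(M/\delta)+(\log\log d)_+$ and $C=(1+\ell+\sqrt{d\ell})^{1/2}$. Theorem 1 of [KEKP] keeps only the fastest growing terms and states $R(n)=\mathcal O(F(n))$, where
$$F(n)=Bn^{3/4}+Cn^{3/4}+c^{-1}\sqrt n\,C\log M+c^{-1/2}n^{5/8}\sqrt{d\log n+\log(1/\delta)}.$$
That theorem prescribes $\lambda_t\asymp cC/\sqrt t$. Its formal version (their Theorem 14) and their proof use $\lambda_t\asymp C/\sqrt t$. We treat both.

**Theorem 1 (Cumulative Regret of ALExp).** *Let $\gamma_t\asymp t^{-1/4}$, let $\eta_t\asymp c/(C\sqrt t)$ be non-increasing, and let $\lambda_t\asymp\lambda/\sqrt t$ with $cC\le\lambda\le C$. With probability greater than $1-\delta$, the following hold simultaneously for all $n\ge1$.*

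*(a) $R(n)=\mathcal O\big(F(n)+c^{-1}Cn^{3/4}\big)$.*

*(b) If $\lambda=cC$, then $R(n)=\mathcal O(F(n)+\rho_n)$, where the remainder $\rho_n$ is given in (3) and grows like $n^{5/8}\sqrt{\log n}$. Moreover, $R(n)=\mathcal O(F(n))$ whenever $n\ge c^{-12}$.*

*The implied constants depend only on $B,\sigma,\tilde\lambda$ and the constants in $\asymp$.*

Theorem 5 makes the dependence on $B$ and $\sigma$ explicit. Part (b) is the theorem of [KEKP] with its printed parameters, in its stated sense of fastest growing terms. Part (a) is the corrected uniform bound. Its factor $c^{-1}$ is present in their Lemma 19, and is lost when that lemma is inserted into the proof of their Lemma 16. Some correction is unavoidable.

**Proposition 2 (The Printed Bound is not Uniform).** *Fix $\delta\in(0,1)$ and $B=\sigma=d=1$, and take $\gamma_t,\eta_t$ as in Theorem 1. For each of $\lambda=C$ and $\lambda=cC$, there are instances and horizons $n=n(M)$ such that $R(n)/F(n)\to\infty$ in probability as $M\to\infty$. For $\lambda=C$, the same holds with the bound of [KEKP, Theorem 14] in place of $F$.*

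### 5.1 Proof Sketch

Apart from exploration and a martingale fluctuation, the regret has three sources: the weights, the oracle's suggestions, and the Lasso error. Appendices A–D contain the complete proof. Appendix E proves Proposition 2 and is not needed for Theorem 1.

**Model Selection Regret.** The weights see each score before the corresponding policy is played. They therefore trail the best agent's total score by at most $\log M/\eta_n$, however large the scores are (Lemma 6).

**Virtual Regret and Lasso Error.** After an initial period, exploration ensures $V_t\succeq\mu_tI$ with $\mu_t\asymp ct^{3/4}$. Least squares with any convex penalty then has error at most of order
$$\sigma\sqrt{\frac{\log\det(I+V_t/\mu_t)+\log(Mdt/\delta)}{\mu_t}}+\frac{\|z\|}{\mu_t},$$
where $z$ is a subgradient of the penalty at the true parameter (Lemmas 3 and 4). For the oracle, the determinant has dimension $d$. For the Lasso, $\|z\|\le t\lambda_t$, and the log-determinant is at most $\operatorname{tr}V_t/\mu_t\le t/\mu_t$ in any dimension.

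**Anytime Validity.** A union bound over $t$ affects only the additive logarithm above. Summed over time, it costs order $n^{5/8}\sqrt{\log n}$, which $F(n)$ already contains.

### 5.2 Discussion

**Learning Rate.** Theorem 5 places no upper limit on $\eta_t$. A constant learning rate replaces the term $c^{-1}\sqrt n\,C\log M$ there by $\mathcal O(\log M)$.

**Dependence on $M$.** Like [KEKP], we normalize the concatenated feature map. This forces $c^{-1}\ge Md$, so in both papers only the explicit dependence on $M$ is logarithmic.

**Sharpness.** Proposition 2 shows that a correction is needed. We do not claim that the power $c^{-1}$ or the threshold $c^{-12}$ is optimal.

## 6 Conclusion

The regret guarantee for ALExp follows from be-the-leader, one inequality for penalized least squares, and fixed-time concentration. The exact dependence of its regret on $C_{\min}$ at intermediate horizons remains open.

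## A Penalized Least Squares Analysis

**Lemma 3 (Error under a Convex Penalty).** *Let $\boldsymbol y=\Phi b^\star+\boldsymbol\varepsilon$ and $V=\Phi^\top\Phi\succeq\mu I$ with $\mu>0$. Let $P$ be a finite convex function, and let $\hat b$ minimize $\frac12\|\boldsymbol y-\Phi b\|^2+P(b)$. Then for every $z\in\partial P(b^\star)$,*
$$\|\hat b-b^\star\|\le\sqrt{2/\mu}\;\|\Phi^\top\boldsymbol\varepsilon\|_{(V+\mu I)^{-1}}+\|z\|/\mu .$$

*Proof.* Put $h=\hat b-b^\star$ and $S=\Phi^\top\boldsymbol\varepsilon$. Optimality means $S-Vh\in\partial P(\hat b)$. Subgradients are monotone, so $h^\top(S-Vh-z)\ge0$. By Cauchy–Schwarz,
$$\sqrt\mu\,\|h\|\le\|h\|_V\le\|S\|_{V^{-1}}+\|z\|_{V^{-1}}.$$
Finally, $V^{-1}\preceq2(V+\mu I)^{-1}$ and $V^{-1}\preceq I/\mu$. ∎

## B Results on Exploration and Noise

Define
$$\mu_t=\frac c2\sum_{s\le t}\gamma_s\asymp ct^{3/4},\qquad L_t=\log\frac{9Mdt^2}\delta .$$
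Call step $t$ *late* if $\mu_t\ge4L_t$, and *early* otherwise. Let $g_t\ge0$ be the conditional expectation of $r(x^\star)-r(x_t)$ given everything before step $t$.

**Lemma 4 (Good Event).** *With probability greater than $1-\delta$, the following hold for all $t\ge1$.*

1. *If $t$ is late, then $V_t\succeq\mu_tI$, and hence $V_{t,\star}\succeq\mu_tI$.*
2. *$\|\Phi_t^\top\boldsymbol\varepsilon_t\|^2_{(V_t+\mu_tI)^{-1}}\le\sigma^2\big(\log\det(I+V_t/\mu_t)+2L_t\big)$.*
3. *Item 2 holds with $\Phi_{t,\star},V_{t,\star}$ in place of $\Phi_t,V_t$.*
4. *$\|\boldsymbol\varepsilon_t\|^2\le4\sigma^2(t+L_t)$.*
5. *$R(t)\le\sum_{s\le t}g_s+B\sqrt{2tL_t}$.*

*Proof.* Fix $t$. We use the three inequalities of Appendix D.

The matrices $\alpha_s\phi(x_s)\phi(x_s)^\top$, $s\le t$, are independent, because their conditional laws do not depend on the past. They lie between $0$ and $I$, their sum is at most $V_t$, and its expectation has smallest eigenvalue $2\mu_t$. By the matrix Chernoff bound, item 1 fails at a late step with probability at most $Md\,e^{-\mu_t/4}\le\delta/(9t^2)$.

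Items 2 and 3 are Lemma 8. Item 4 is Lemma 8 for the standard basis of $\mathbb R^t$ with $\mu=1$. Item 5 is the Hoeffding–Azuma inequality, since $r(x^\star)-r(x_s)\in[0,2B]$. Each fails with probability at most $e^{-L_t}\le\delta/(9t^2)$.

The total failure probability is at most $\sum_t5\delta/(9t^2)<\delta$. ∎

## C Proof of Regret Bound

In Theorem 5 and Lemma 7, $\lesssim$ hides only $\tilde\lambda$ and the constants in $\asymp$.

**Theorem 5 (Anytime Regret, Explicit).** *Let $\gamma_t\asymp t^{-1/4}$ and $\lambda_t\asymp\lambda/\sqrt t$ for any $\lambda>0$, and let $\eta_t>0$ be non-increasing. With probability greater than $1-\delta$, for all $n\ge1$,*
$$R(n)\lesssim\Big(B+\frac\lambda c\Big)n^{3/4}+\frac{\log M}{\eta_n}+\frac{B+\sigma}{\sqrt c}\,n^{5/8}\sqrt{d\log2n+L_n}+\rho_n,$$
*where*
$$\rho_n=\sigma\min\Big\{\frac{n^{3/4}}c,\ n^{5/8}\sqrt{\frac{Md\log2n}c}\Big\}+\frac{\sigma^2L_n^2}{\lambda c^2}.\tag{3}$$

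The theorem follows from two lemmas. Write
$$\Delta_t=\|\hat\theta_t-\theta\|,\qquad v_t=r(x^\star)-\mathbb E_{p_{t+1,j^\star}}r,\qquad w_t=(B+\sigma)\sqrt{\frac{d\log2t+L_t}{\mu_t}} .$$

**Lemma 6 (Be the Leader).** *For all $n$ and $j$, $\ \sum_{t\le n}(\hat r_{t,j}-q_{t+1}^\top\hat r_t)\le\log M/\eta_n$.*

**Lemma 7 (Virtual Regret and Lasso Error).** *On the event of Lemma 4, for all $n$,*
$$\sum_{t\le n}(v_t+\Delta_t)\lesssim\sum_{t\le n}w_t+\frac\lambda c\,n^{3/4}+\rho_n.$$

*Proof of Theorem 5.* An exploratory step costs at most $2B$, and $|\hat r_{t,j}-\mathbb E_{p_{t+1,j}}r|\le\Delta_t$ for every $j$. Hence
$$
\begin{aligned}
g_{t+1}&\le2B\gamma_{t+1}+r(x^\star)-\sum_jq_{t+1,j}\,\mathbb E_{p_{t+1,j}}r\\
&\le2B\gamma_{t+1}+v_t+2\Delta_t+\big(\hat r_{t,j^\star}-q_{t+1}^\top\hat r_t\big).
\end{aligned}
$$
Sum over $t\le n$, and use $g_1\le2B$ and $g_{n+1}\ge0$. Lemmas 6 and 7 and item 5 of Lemma 4 give
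$$R(n)\lesssim\Big(B+\frac\lambda c\Big)n^{3/4}+\frac{\log M}{\eta_n}+\sum_{t\le n}w_t+B\sqrt{nL_n}+\rho_n .$$
Since $\mu_t\asymp ct^{3/4}$ and $c\le1$, both $\sum_{t\le n}w_t$ and $B\sqrt{nL_n}$ are bounded by a constant times the third term of the theorem. ∎

### C.1 Proof of Model Selection Regret

*Proof of Lemma 6.* On the probability simplex, let $\psi(q)=\sum_jq_j\log(Mq_j)\in[0,\log M]$. Put $W_0=0$ and
$$W_t=\max_q\Big\{q^\top\sum_{s\le t}\hat r_s-\frac{\psi(q)}{\eta_t}\Big\}.$$
The maximizer is the Gibbs distribution $q_{t+1}$ of (2). Because $\psi\ge0$ and $\eta_t$ is non-increasing, $W_t\le q_{t+1}^\top\hat r_t+W_{t-1}$. Summing, and evaluating the objective of $W_n$ at the $j$-th vertex, we get
$$\sum_{t\le n}q_{t+1}^\top\hat r_t\ \ge\ W_n\ \ge\ \sum_{t\le n}\hat r_{t,j}-\frac{\log M}{\eta_n}.\qquad∎$$

### C.2 Proof of Virtual Regret and Lasso Error

*Proof of Lemma 7.* **Late steps.** Here $\mu_t\ge1$ and $\operatorname{tr}V_t\le t$, so
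$$\log\det(I+V_{t,\star}/\mu_t)\le d\log2t,\qquad\log\det(I+V_t/\mu_t)\le\min\{t/\mu_t,\ Md\log2t\}.$$
We apply Lemma 3 twice, using items 1–3 of Lemma 4.

For the ridge penalty, $z=\tilde\lambda\theta_{j^\star}$ gives $\|\hat\beta_t-\theta_{j^\star}\|\lesssim w_t$. The oracle's proposal $x$ has index at least that of $x^\star$, so
$$r(x^\star)-r(x)\le2\|\hat\beta_t-\theta_{j^\star}\|+\omega_t(x)-\omega_t(x^\star).$$
A constant bonus cancels, and the elliptical bonus is $\lesssim w_t$ by item 1. Thus $v_t\lesssim w_t$.

For the penalty in (1), we may take $z=t\lambda_t\theta/\|\theta\|$, since $\theta$ is supported on one block. If $\theta=0$, take $z=0$. This gives
$$\Delta_t\lesssim w_t+\frac\lambda c\,t^{-1/4}+\sigma\min\Big\{\frac{t^{-1/4}}c,\ t^{-3/8}\sqrt{\frac{Md\log2t}c}\Big\},$$
and the sum over $t\le n$ is within the claimed bound.

**Early steps.** Here $w_t\ge B/2$, so $v_t\le2B\lesssim w_t$. Comparing the objective (1) at $\hat\theta_t$ and at $\theta$ gives $t\lambda_t\|\hat\theta_t\|\le\frac12\|\boldsymbol\varepsilon_t\|^2+t\lambda_tB$. By item 4,
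$$\Delta_t\lesssim w_t+\frac{\sigma^2(t+L_t)}{\lambda\sqrt t}.$$
Every early $t\le n$ satisfies $t\lesssim(L_n/c)^{4/3}$. Over these steps, the last term sums to $\lesssim\sigma^2L_n^2/(\lambda c^2)$. ∎

### C.3 Proof of Theorem 1

Constants may now depend on $B$ and $\sigma$. The bound $R(n)\le2Bn$ settles $n=1$. For $n\ge2$,
$$d\log2n+L_n\lesssim d\log n+\log(1/\delta)+\log M,$$
and the AM–GM inequality gives $c^{-1/2}n^{5/8}\sqrt{\log M}\le n^{3/4}+c^{-1}\sqrt n\log M$. Theorem 5 therefore yields
$$R(n)\lesssim F(n)+\lambda c^{-1}n^{3/4}+\rho_n .$$
This is the first claim of (b). It remains to absorb $\rho_n$. If $n\ge1/c$, then $d\le n$ and so $L_n\lesssim C^2+\log n$. Using $\lambda\ge cC$ and $Md\le1/c$,
$$\rho_n\lesssim c^{-1}\min\big\{n^{3/4},\,n^{5/8}\sqrt{\log n}\big\}+c^{-3}\big(C^3+\log^2n\big).\tag{4}$$

For (a), the bound $2Bn$ suffices unless $n\ge(C/c)^4$. In that case $c^{-3}C^3\le n^{3/4}$ and $c^{-2}\le\sqrt n$, so (4) is $\lesssim c^{-1}n^{3/4}$.

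For (b), let $n\ge c^{-12}$. The bound $2Bn$ suffices unless $n\ge C^4$. In that case $C^2\le\sqrt n$ and $c^{-1}\le n^{1/12}$, so (4) is $\lesssim Cn^{3/4}$. ∎

## D Fixed-Time Concentration Inequalities

We cite two standard results.

**Matrix Chernoff** (Tropp, 2012, Theorem 1.1). If $X_s$ are independent symmetric $D\times D$ matrices with $0\preceq X_s\preceq I$, and $m=\lambda_{\min}(\sum_s\mathbb EX_s)$, then $\mathbb P\big(\lambda_{\min}(\sum_sX_s)\le m/2\big)\le De^{-m/8}$.

**Hoeffding–Azuma** (Cesa-Bianchi and Lugosi, 2006, Appendix A). A sum of $t$ martingale differences, each lying in a predictable interval of length $b$, exceeds $b\sqrt{tL/2}$ with probability at most $e^{-L}$.

The third inequality is a fixed-time case of Abbasi-Yadkori et al. (2011, Theorem 1). We include its proof.

**Lemma 8 (Gaussian Mixture).** *Let each vector $a_s$ be determined before $\varepsilon_s$ is drawn. Put $S=\sum_{s\le t}\varepsilon_sa_s$ and $V=\sum_{s\le t}a_sa_s^\top$. For fixed $t$ and $\mu,L>0$, with probability at least $1-e^{-L}$,*
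$$\|S\|^2_{(V+\mu I)^{-1}}\le\sigma^2\big(\log\det(I+V/\mu)+2L\big).$$

*Proof.* Conditioning one step at a time gives $\mathbb E\exp(u^\top S/\sigma-\|u\|_V^2/2)\le1$ for each vector $u$. Averaging over $u\sim\mathcal N(0,I/\mu)$ gives
$$\mathbb E\Big[\det(I+V/\mu)^{-1/2}\exp\Big(\tfrac1{2\sigma^2}\|S\|^2_{(V+\mu I)^{-1}}\Big)\Big]\le1 .$$
Apply Markov's inequality. ∎

## E Proof of Proposition 2

In both examples, $\mathcal X$ lies in the unit ball of $\mathbb R^M$, $\phi(x)=x$, and $\theta=e_1$. Agent 1 is a Greedy oracle. The design satisfies $\mathbb E_\pi xx^\top=I/M$, which is optimal by the trace bound. Thus $c=1/M$ and $C\asymp\sqrt{\log M}$. We write "w.h.p." for probability tending to one as $M\to\infty$.

### E.1 The case $\lambda=C$

Here the penalty keeps the Lasso at zero. Let $\mathcal X=[-M^{-1/2},M^{-1/2}]^M$, with $\pi$ uniform on the vertices. There is no noise, all other agents propose $0$, and $n=M^4$.

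Consider a run with the weights frozen at $q_1$. Let $N_t$ count the steps up to $t$ that explore or select the oracle. For $t\le n$ we have $\mathbb EN_t\lesssim t^{3/4}+t/M\lesssim M\sqrt t$. By Hoeffding's inequality and a union bound, w.h.p. $N_t\lesssim M\sqrt t$ for all $t\le n$. Then
$$\|\Phi_t^\top\boldsymbol y_t\|_\infty\le N_t/M\lesssim\sqrt t=o(t\lambda_t),$$
so $0$ is the unique solution of (1). All scores vanish, and by induction the frozen run coincides with ALExp, for any learning rate.

Hence $R(n)\ge(n-N_n)M^{-1/2}\gtrsim M^{7/2}$. Both $F(n)$ and the bound of [KEKP, Theorem 14] are $M^{3+o(1)}$. ∎

### E.2 The case $\lambda=cC$

Here large early errors drive the oracle's weight to zero. The noise is uniform on $\{\pm1\}$. Rounding counts to integers, set
$$a=M^{-0.34},\quad m=M^{0.08},\quad k=M^{0.9},\quad\tau=M^{0.99},\quad T=M^{1.3},\quad n=M^{2.04}.$$

**Step 1: the instance.** Let $f_1,\dots,f_4$ be an orthonormal basis of $\operatorname{span}(e_1,\dots,e_4)$ with nonzero entries $\pm\frac12$. Let $\pi$ be uniform on $f_1,\dots,f_4,e_5,\dots,e_M$, and put $J=\{5,\dots,k+4\}$. The domain consists of the support of $\pi$, the origin, the points $ae_i$ for $i\in J$, and
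$$x^\pm=\frac1{\sqrt2}\Big(\pm e_1+\frac1{\sqrt k}\sum_{i\in J}e_i\Big).$$
The oracle proposes the optimal action $x^+$ if $\hat\beta_t\ge0$, and $x^-$ otherwise.

All other agents follow one rule, which processes the indices $i\in J$ in order. They propose $ae_i$ until it is played, and we call its reward $s_i$. If $s_i=1$, they then propose $e_i$ until it has been played $m$ times. Once $J$ is exhausted, they propose $0$.

Consider the auxiliary run in which every non-exploratory step follows this rule, and compute (1) and (2) from its history. The first $T$ steps contain $\mathcal O(M^{0.975})$ explorations in expectation, and $k(m+1)=o(\tau)$. So w.h.p. $J$ is exhausted by time $\tau$. Each $e_i$ is explored by time $T$ with probability $o(1)$. So w.h.p. at least $k/3$ indices $i\in J$ have $s_i=-1$ and no play of $e_i$ by time $T$. Call these indices *bad*.

**Step 2: the scores.** In this run, (1) separates into one problem for the first four coordinates and one for each other coordinate. Rewards are at most $2$ in absolute value, so the first problem has a least squares solution of $\ell_1$-norm at most $8$. The Lasso solution has no larger $\ell_1$-norm, so $|\hat\theta_{t,1}|\le8$.

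For $i\in J$, let $Z_{t,i}$ be the sum of the rewards observed at $e_i$, and let $h_t$ be soft thresholding at level $t\lambda_t$. Read $s_i$ as $0$ before $ae_i$ is played, and $0/0$ as $0$. Then
$$\hat\theta_{t,i}=\frac{h_t(as_i+Z_{t,i})}{(V_t)_{ii}}\in\Big[-\frac1a,\frac1a\Big].\qquad\text{Put}\quad\xi_{t,i}=\frac{h_t(Z_{t,i})}{(V_t)_{ii}}\in[-1,1].$$
The actions do not depend on the rewards at the points $e_i$. Given the actions, the variables $(\xi_{t,i})_{i\in J}$ are therefore independent and symmetric. By Hoeffding's inequality, w.h.p. $k^{-1/2}\sum_{i\in J}\xi_{t,i}\le M^{0.03}$ for all $t\le n$.

The map $h_t$ is non-decreasing and 1-Lipschitz. Hence $\hat\theta_{t,i}\le\xi_{t,i}+a/m$, except for the index being processed, where $\hat\theta_{t,i}\le\xi_{t,i}+1/a$. This gives
$$\hat r_{t,1}\le8+M^{0.03}+\frac{a\sqrt k}m+\frac1{a\sqrt k}\lesssim M^{0.03}\qquad(t\le n).$$
For $\tau\le t\le T$ we have $t\lambda_t\lesssim CM^{-0.35}=o(a)$. Each bad index then has $\xi_{t,i}=0$ and $\hat\theta_{t,i}\le-1/(2a)$, so
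$$\hat r_{t,1}\le-\Omega(\sqrt k/a)=-\Omega(M^{0.79})\qquad(\tau\le t\le T).$$
The common score of the other agents satisfies $|\hat r_{t,2}|\le1/a$, and vanishes for $t\ge\tau$.

**Step 3: the weights.** Let $D_t=\sum_{s\le t}(\hat r_{s,1}-\hat r_{s,2})$. Then $q_{t+1,1}\le e^{\eta_tD_t}/(M-1)$, where $\eta_t\asymp1/(MC\sqrt t)$.

For $t\le2\tau$, Step 2 gives $D_t\lesssim t/a$, so $\eta_tD_t\le o(1)$. For $2\tau<t\le n$, it gives $D_t\le-\Omega(M^{0.79}\min\{t,T\})$, so $\eta_tD_t\le-\Omega(M^{0.07}/C)$. Thus w.h.p.
$$\sum_{t\le n}q_{t,1}\lesssim\frac\tau M+ne^{-\Omega(M^{0.07}/C)}=o(1).$$

Couple ALExp with the auxiliary run, using fresh randomness to decide whether the oracle is selected. The two agree until its first selection, which w.h.p. does not occur by time $n$. Every action other than $x^+$ has regret at least $1/\sqrt2-1/2$. Hence $R(n)\gtrsim M^{2.04}$, whereas $F(n)=M^{2.02+o(1)}$. ∎
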